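\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fl}{\underline{f}}
\newcommand{\op}{\mathrm{op}}

\begin{document}

\title{\bf A Short Proof of the Convergence Rate in the\\ Matrix Quantile Factor Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Kong, Liu, Yu and Zhao on quantile factor analysis of $T$ matrices of size $p_1\times p_2$. Up to the signs and labels of the factors, the check loss estimates of the loadings and factors have average Frobenius error $O_p((\min\{p_1p_2,p_1T,p_2T\})^{-1/2})$. The assumptions are theirs: compact parameter sets, strong factors with distinct limiting eigenvalues, and conditionally independent errors with densities bounded below on compact sets. The proof rests on the observation that each fitted value is nondecreasing in its own data point, even under nonconvex constraints. This bounds the mean squared error by the covariance between the fit and the signs of the median-centered errors, after which the argument is the one for least squares. We need no preliminary consistency, chaining, peeling, symmetrization or contraction, and we obtain an explicit finite-sample risk bound for the common component.
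\end{abstract}

\section{Introduction}

This paper revisits the estimation of a matrix sequence whose conditional quantiles have the low-rank form $RF_tC'$. \citet{KLYZ} introduced the model and estimated the row loadings $R$, the column loadings $C$ and the factors $F_t$ by minimizing the check loss. Their main result, in their Section 3, is the rate $(\min\{p_1p_2,p_1T,p_2T\})^{-1/2}$ for bounded parameters, strong factors and conditionally independent errors with densities locally bounded below. It has no logarithmic factor, and it requires neither moments of the errors nor a relation among the three dimensions. Our purpose is to prove that result by an elementary argument.

As to quantile factor models, the difficulty is that the loss is not smooth and the set of low-rank fits is not convex. The established remedy is to control the centered loss uniformly over neighborhoods of the truth. For vector data, \citet{CDG} first prove consistency, then bound local packing numbers, derive a maximal inequality by chaining, and convert it into a rate. The recent proof of \citet{Liu}, which also covers dependent errors, combines an entropy bound, Dudley's inequality and peeling. \citet{KLYZ} adapt the framework of \citet{CDG} to matrices. Their proof is in a supplement that we have not seen, and we use none of their results.

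As to other constrained quantile estimators, \citet{MPC} reduce the risk over a convex set to a localized Rademacher width by symmetrization and contraction. For a nonconvex set, that route is usually supplemented by peeling. \citet{SX} analyze robust tensor decomposition through lower bounds on the empirical loss that are uniform over low-rank tensors. These arguments, too, control a nonlinear random function over a whole parameter set.

Here we evaluate the loss only at the estimate. Move one error to its median and refit. The new fitted value at that entry is independent of the error that was moved. By monotonicity, the direction in which the fitted value changed is also known. These two facts give
\begin{equation}\label{key}
\fl\;\E\|\hat u\|^2\le 2\,\E\langle S,\hat u\rangle ,
\end{equation}
where $\hat u$ is the error in the fitted values, $\fl$ is a lower bound on the error densities, and $S$ is the array of signs of the median-centered errors. This is the basic inequality of least squares, in expectation, with independent signs as the noise. It replaces all the steps described above. What remains is needed for least squares as well: one union bound for the norm of $S$, and an eigenvector perturbation bound.

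The ingredients of (\ref{key}) have precedents. Monotonicity of minimizers goes back to \citet{Topkis}. Replacing one observation is the device of stability analysis \citep{BE}. Expressing the optimism of a fit through a covariance is the theme of \citet{Efron}; see \citet{GH} for optimism in quantile regression. Order preservation is combined with deletion of one observation, for least squares over Lipschitz functions, in Section 7.1 of \citet{Lip}. We have not found (\ref{key}) in the literature, and that inequality and its use here are our contribution. The other two steps are standard. They follow \citet{TS} and \citet{DK}, and we prove both.

Section \ref{MM} sets out the model and the estimator. Section \ref{MR} states the assumptions and the theorem, and Section \ref{CD} closes with a discussion. The complete proof is in the Supplementary Material at the end of the paper.

\section{Model and Methodology}\label{MM}

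Fix a quantile level $\tau\in(0,1)$ and factor numbers $k_1,k_2$. We observe
\[
X_t=R_0F_{0t}C_0'+(\varepsilon_{ijt})_{p_1\times p_2},\qquad t=1,\dots,T,
\]
where $R_0\in\R^{p_1\times k_1}$ and $C_0\in\R^{p_2\times k_2}$ are nonrandom, $F_{0t}\in\R^{k_1\times k_2}$, and each $\varepsilon_{ijt}$ has $\tau$-quantile zero given the factors $F_0=(F_{01},\dots,F_{0T})$. A generic parameter is $\theta=(R,F,C)$, with $F=(F_1,\dots,F_T)$ and with rows $r_i'$ of $R$ and $c_j'$ of $C$. It is normalized by
\begin{equation}\label{id}
\frac{R'R}{p_1}=I_{k_1},\qquad \frac{C'C}{p_2}=I_{k_2},\qquad
\frac1T\sum_{t}F_tF_t'\ \text{ and }\ \frac1T\sum_{t}F_t'F_t\ \text{ diagonal}.
\end{equation}
Given fixed sets $\mathcal A,\mathcal F,\mathcal B$, let $\Theta$ consist of the $\theta$ that satisfy (\ref{id}) and have $r_i\in\mathcal A$, $F_t\in\mathcal F$, $c_j\in\mathcal B$ for all $i,t,j$. The estimator $\hat\theta=(\hat R,\hat F,\hat C)$ is any measurable minimizer over $\Theta$ of
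\[
\mathbb M(\theta)=\frac1{p_1p_2T}\sum_{i,j,t}\rho_\tau(X_{ijt}-r_i'F_tc_j),
\qquad \rho_\tau(s)=(\tau-1\{s\le0\})s .
\]

The normalization leaves the labels and signs of the factors free. Indeed, for signed permutation matrices $P$ and $Q$, passing from $(R,F_t,C)$ to $(RP,P'F_tQ,CQ)$ preserves (\ref{id}), $RF_tC'$ and $\|F_t\|_F$. We call $\theta$ \emph{aligned} if the two diagonal matrices in (\ref{id}) have nonincreasing entries, and each column of $R$ and $C$ has a nonnegative inner product with the corresponding column of $R_0$ and $C_0$. Every $\theta\in\Theta$ can be aligned by a choice of $P$ and $Q$.

\section{Estimation of the Factor Spaces}\label{MR}

We work under the conditions of \citet{KLYZ}.

\begin{assumption}\label{ass}\leavevmode
\begin{enumerate}
\item The sets $\mathcal A,\mathcal F,\mathcal B$ are compact and $\theta_0=(R_0,F_0,C_0)\in\Theta$. The diagonal entries $\sigma_{T1}\ge\dots\ge\sigma_{Tk_1}$ of $T^{-1}\sum_tF_{0t}F_{0t}'$ converge to distinct positive limits. So do the diagonal entries $\tilde\sigma_{T1}\ge\dots\ge\tilde\sigma_{Tk_2}$ of $T^{-1}\sum_tF_{0t}'F_{0t}$.
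\item Given $F_0$, the errors have continuous densities. On each compact set these densities have a common positive lower bound, depending only on the set.
\item Given $F_0$, the errors $\varepsilon_{ijt}$ are mutually independent.
\end{enumerate}
\end{assumption}

By compactness, $B=2\max\{|r'Gc|:r\in\mathcal A,\ G\in\mathcal F,\ c\in\mathcal B\}$ is finite. We write $\fl>0$ for the lower bound of the densities on $[-B,B]$.

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. For all $p_1,p_2,T$,
\begin{equation}\label{risk}
\E\sum_{t=1}^T\|\hat R\hat F_t\hat C'-R_0F_{0t}C_0'\|_F^2\le\frac{384\,k_1k_2}{\fl^{\,2}}\,(p_1+p_2+T).
\end{equation}
Put $L=(\min\{p_1p_2,p_1T,p_2T\})^{1/2}$. As $p_1,p_2,T\to\infty$, the aligned estimates satisfy
\begin{equation}\label{rate}
\frac{\|\hat R-R_0\|_F}{\sqrt{p_1}}+\frac{\|\hat F-F_0\|_F}{\sqrt T}+\frac{\|\hat C-C_0\|_F}{\sqrt{p_2}}=O_p(L^{-1}).
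\end{equation}
\end{theorem}

Statement (\ref{rate}) is the theorem of \citet{KLYZ}, and (\ref{risk}) is the finite-sample bound from which we deduce it. By the triangle inequality, the same rate holds for $\|\hat C\otimes\hat R-C_0\otimes R_0\|_F/\sqrt{p_1p_2}$.

\begin{remark}\label{signs}
We match signs to the truth, as \citet{CDG} do. \citet{KLYZ} instead take the first nonzero entry of each loading column to be positive. By (\ref{rate}), the two choices agree with probability tending to one if, for example, the entries in the first rows of $R_0$ and $C_0$ exceed a positive constant and $p_1+p_2=o(L^2)$.

Under Assumption \ref{ass} alone, however, the theorem must be read up to signs, whatever the estimator. Take $k_1=k_2=1$, $\tau=1/2$, standard normal errors, $\mathcal A=\mathcal F=\mathcal B=[-2,2]$ and $C_0=(1,\dots,1)'$. Consider the two models
\[
F_{0t}=\pm1\ \text{ for all }t,\qquad R_0=(\eta,\pm\beta,\dots,\pm\beta)',
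\]
where $\eta=(p_1p_2T)^{-1}$ and $\beta=\{(p_1-\eta^2)/(p_1-1)\}^{1/2}$. Both satisfy Assumption \ref{ass} and the first-entry convention. Their means differ only in the first row, so their Kullback--Leibler divergence is $2p_2T\eta^2\to0$, and their total variation distance tends to zero. Yet their factors are at distance $2$ in the norm $\|\cdot\|_F/\sqrt T$. No estimator of $F_0$ is consistent under both.
\end{remark}

\section{Conclusion and Discussion}\label{CD}

Monotonicity of the fitted values reduces the rate theorem for the matrix quantile factor model to a least squares calculation. The reduction uses nothing about the set of fits except that it is compact and contains the truth, so it is available for other constrained quantile estimators. It does rely on independence, and it does not cover the dependent errors that \citet{Liu} allows in the vector model. Like the original theorem, ours concerns global minimizers. The separate results of \citet{KLYZ} on selecting the factor numbers and on the limit laws of smoothed estimates are not treated here.

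\appendix
\section{Supplementary Material: Proof of Theorem \ref{main}}

Arrays are identified with vectors, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

\subsection{The sign inequality}

Let $K\subset[-B,B]^n$ be compact with $0\in K$. For $e\in\R^n$, let $u(e)$ minimize
\[
\ell_e(u)=\sum_{a=1}^n\rho_\tau(e_a-u_a)
\]
over $K$. Ties are broken by taking $(\|u\|,u_1,\dots,u_n)$ lexicographically largest, so $u(e)$ has the largest norm among the minimizers.\footnote{The map $e\mapsto u(e)$ is Borel. By the measurable maximum theorem \citep[Theorem 18.19]{AB}, the maximizers of a jointly continuous function over a nonempty compact set depending measurably on $e$ again form such a set. Apply this to $-\ell_e(u),\|u\|,u_1,\dots,u_n$ in turn.}

\begin{lemma}\label{sign}
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent, with distribution functions $G_a$ such that $G_a(0)=\tau$, and with densities at least $\fl$ on $[-B,B]$. Let $m_a$ be a median of $\varepsilon_a$ and $S_a=\operatorname{sign}(\varepsilon_a-m_a)$. Then $\hat u=u(\varepsilon)$ satisfies
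\[
\fl\;\E\|\hat u\|^2\le2\,\E\langle S,\hat u\rangle .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: $u_a(e)$ is nondecreasing in $e_a$.} Obtain $e^*$ from $e$ by increasing $e_a$, and put $u=u(e)$, $u^*=u(e^*)$. The function $h(s)=\rho_\tau(e_a^*-s)-\rho_\tau(e_a-s)$ is nonincreasing because $\rho_\tau$ is convex. If $u_a>u_a^*$, then
\[
\ell_{e^*}(u^*)\le\ell_{e^*}(u)=\ell_e(u)+h(u_a)\le\ell_e(u^*)+h(u_a^*)=\ell_{e^*}(u^*).
\]
Equality holds throughout, so $u$ and $u^*$ both minimize both losses. The tie-breaking rule does not depend on $e$, so $u=u^*$, a contradiction.

\emph{Step 2: the basic inequality.} Define
\[
g_a(s)=\int_0^s\big(G_a(w)-1\{\varepsilon_a\le w\}\big)\,dw .
\]
This function is $1$-Lipschitz, depends only on $\varepsilon_a$, and has mean zero at each fixed $s$. For $|s|\le B$,
\[
\rho_\tau(\varepsilon_a-s)-\rho_\tau(\varepsilon_a)+g_a(s)=\int_0^s\big(G_a(w)-\tau\big)\,dw\ge\fl\,s^2/2 .
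\]
Set $s=\hat u_a$, sum over $a$, and use $\ell_\varepsilon(\hat u)\le\ell_\varepsilon(0)$. This gives
\begin{equation}\label{basic}
\fl\,\|\hat u\|^2\le2\sum_ag_a(\hat u_a).
\end{equation}

\emph{Step 3: move one error to its median.} Let $v_a$ be the $a$-th coordinate of $u(\varepsilon_1,\dots,\varepsilon_{a-1},m_a,\varepsilon_{a+1},\dots,\varepsilon_n)$. It is bounded and independent of $\varepsilon_a$, so $\E g_a(v_a)=0$ and $\E S_av_a=0$. By Step 1, $|\hat u_a-v_a|=S_a(\hat u_a-v_a)$. Hence
\[
\E g_a(\hat u_a)=\E\{g_a(\hat u_a)-g_a(v_a)\}\le\E|\hat u_a-v_a|=\E S_a(\hat u_a-v_a)=\E S_a\hat u_a .
\]
Taking expectations in (\ref{basic}) completes the proof.
\end{proof}

\subsection{Two standard bounds}

From now on $n=p_1p_2T$ and $d=p_1+p_2+T$. Let $\Delta(\theta)\in\R^{p_1\times p_2\times T}$ be the array with slices $\Delta_t=RF_tC'-R_0F_{0t}C_0'$. For an array $S$ of this size, $\|S\|_{\op}$ is the maximum of $\langle S,x\otimes y\otimes z\rangle=\sum_{i,j,t}S_{ijt}x_iy_jz_t$ over unit vectors $x,y,z$.

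\begin{lemma}\label{net}
For every $S$ and $\theta$, we have $\langle S,\Delta(\theta)\rangle\le2\sqrt{k_1k_2}\,\|S\|_{\op}\|\Delta(\theta)\|$. If the entries of $S$ are independent and uniform on $\{-1,1\}$, then $\E\|S\|_{\op}^2\le24d$.
\end{lemma}

\begin{proof}
Take orthonormal bases $(x_l)$ and $(y_m)$ of the column spaces of $(R,R_0)$ and $(C,C_0)$, and put $z_{lm}=(x_l'\Delta_ty_m)_{t\le T}$. Then $\Delta(\theta)=\sum_{l,m}x_l\otimes y_m\otimes z_{lm}$ is a sum of at most $4k_1k_2$ orthogonal terms. By Cauchy--Schwarz,
\[
\langle S,\Delta(\theta)\rangle\le\|S\|_{\op}\sum_{l,m}\|z_{lm}\|\le2\sqrt{k_1k_2}\,\|S\|_{\op}\|\Delta(\theta)\| .
\]

The unit sphere of $\R^q$ has a $1/6$-net with at most $13^q$ points \citep[Corollary 4.2.13]{Ver}. Let $Z$ be the maximum of $\langle S,x\otimes y\otimes z\rangle$ with $x,y,z$ in such nets. Moving the three vectors to their nets one at a time shows that $\|S\|_{\op}\le Z+\frac36\|S\|_{\op}$, so $\|S\|_{\op}\le2Z$. Hoeffding's inequality gives $\mathbb P(\langle S,w\rangle>\sqrt{2s})\le e^{-s}$ for every fixed unit array $w$ and $s>0$. Therefore $\mathbb P(\|S\|_{\op}^2>8s)\le\min\{1,13^de^{-s}\}$. Integrating over $s$ yields $\E\|S\|_{\op}^2\le8(d\log13+1)\le24d$, since $d\ge3$.
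\end{proof}

Let $b=\max_{G\in\mathcal F}\|G\|_F$. Let $\gamma_T$ be the smallest gap between consecutive terms in the two lists $(\sigma_{T1},\dots,\sigma_{Tk_1},0)$ and $(\tilde\sigma_{T1},\dots,\tilde\sigma_{Tk_2},0)$.

\begin{lemma}\label{pert}
Let $\theta$ be obtained by aligning an element of $\Theta$, and put $\delta=\|\Delta(\theta)\|/\sqrt n$. If $\gamma_T>0$, then
\[
\frac{\|R-R_0\|_F}{\sqrt{p_1}}+\frac{\|F-F_0\|_F}{\sqrt T}+\frac{\|C-C_0\|_F}{\sqrt{p_2}}
\le\Big\{1+\frac{6b(1+b)(\sqrt{k_1}+\sqrt{k_2})}{\gamma_T}\Big\}\,\delta .
\]
\end{lemma}

\begin{proof}
Put $U=R/\sqrt{p_1}$, $V=C/\sqrt{p_2}$, $N_t=UF_tV'$ and
\[
W=\frac1T\sum_tN_tN_t'=U\Big(\frac1T\sum_tF_tF_t'\Big)U',
\]
and use a subscript $0$ for the same quantities at $\theta_0$. We have $\|N_t\|_F,\|N_{0t}\|_F\le b$ and $T^{-1}\sum_t\|N_t-N_{0t}\|_F^2=\delta^2$. Hence $\|W-W_0\|_F\le2b\delta$.

Let $x$ and $x_0$ be the $l$-th columns of $U$ and $U_0$. They are unit eigenvectors for the $l$-th largest eigenvalues $\lambda$ of $W$ and $\sigma_{Tl}$ of $W_0$. Weyl's inequality gives $|\lambda-\sigma_{Tl}|\le2b\delta$. All other eigenvalues of $W_0$ are at distance at least $\gamma_T$ from $\sigma_{Tl}$, so
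\[
\gamma_T\sqrt{1-(x'x_0)^2}\le\|(W_0-\sigma_{Tl}I)x\|=\|(W_0-W)x+(\lambda-\sigma_{Tl})x\|\le4b\delta .
\]
Since $x'x_0\ge0$, we have $\|x-x_0\|^2\le2\{1-(x'x_0)^2\}$. Summing over $l$, and repeating the argument with $N_t'$ in place of $N_t$, we obtain
\[
\|U-U_0\|_F\le6b\sqrt{k_1}\,\delta/\gamma_T,\qquad\|V-V_0\|_F\le6b\sqrt{k_2}\,\delta/\gamma_T .
\]
Finally,
\[
F_t-F_{0t}=U'(N_t-N_{0t})V+(U-U_0)'N_{0t}V+U_0'N_{0t}(V-V_0),
\]
so $\|F-F_0\|_F/\sqrt T\le\delta+b\|U-U_0\|_F+b\|V-V_0\|_F$. Adding the three bounds proves the lemma.
\end{proof}

\subsection{Completion of the proof}

Condition on $F_0$. The set $K=\Delta(\Theta)$ is compact, lies in $[-B,B]^n$ and contains $0=\Delta(\theta_0)$. Thus Lemma \ref{sign} applies to the errors, indexed by $a=(i,j,t)$. Because the errors are independent and have densities, the signs $S_a$ are independent and uniform on $\{-1,1\}$. Lemmas \ref{sign} and \ref{net} and Cauchy--Schwarz give
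\[
\fl\;\E\|\hat u\|^2\le4\sqrt{k_1k_2}\;\E\big(\|S\|_{\op}\|\hat u\|\big)\le4\sqrt{24k_1k_2d}\;\big(\E\|\hat u\|^2\big)^{1/2}.
\]
As $\hat u$ is bounded, it follows that $\E\|\hat u\|^2\le384k_1k_2d/\fl^{\,2}$.

Since $n\mathbb M(\theta)=\ell_\varepsilon(\Delta(\theta))$, the array $\Delta(\hat\theta)$ minimizes $\ell_\varepsilon$ over $K$. Hence $\|\Delta(\hat\theta)\|\le\|\hat u\|$. The bound on $\E\|\hat u\|^2$ does not depend on $F_0$, so (\ref{risk}) follows.

Finally, $d/n\le3L^{-2}$, so Markov's inequality gives $\|\Delta(\hat\theta)\|/\sqrt n=O_p(L^{-1})$. By Assumption \ref{ass}, $\gamma_T$ has a positive limit, and Lemma \ref{pert} yields (\ref{rate}). \qed

\end{document}
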